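\documentclass[11pt,a4paper]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amssymb,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Sd}{\mathbb{S}^d}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Rreg}{\mathcal{R}_{\mathrm{reg}}}
\newcommand{\Rsp}{\mathcal{R}_{\mathrm{sp}}}
\newcommand{\KL}{\mathrm{KL}}

\title[A Short Proof for Needlet Variance Estimation]{A Short Proof of the Adaptive Risk Bounds for Needlet Variance Estimation on the Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper gives a short proof of the adaptive $L^p$-risk bound of Durastanti and Shevchenko for the needlet estimator of a variance function on the sphere. The error of hard thresholding is bounded pointwise by a nonrandom function plus a random constant. One exponential moment controls the constant. Markov's inequality bounds the norm of the function by one geometric series, whose first term is the regular rate and whose last term is the sparse rate. The argument covers all $1\le p\le\infty$ and loses no logarithm. We also determine the minimax rate. It shows that a few corrections to the original statements are necessary, and that we recover the original upper bound for all parameters for which it is true.\\
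\textbf{Keywords:} Variance function estimation, Spherical data, Needlets, Hard thresholding, Besov spaces, Minimax rate.\\
\textbf{2020 MSC:} 62G08, 62G20, 42C40
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Measurements taken over the sky or over the surface of the Earth seldom have the same accuracy everywhere. The noise level is then an unknown function on the sphere, and it must be estimated in the presence of an unknown mean.

In Euclidean regression, the effect of the mean on this problem was studied in \cite{HC89,WBCL08}, and an adaptive wavelet estimator was given in \cite{CW08}. On the sphere, wavelets are replaced by the needlets of \cite{NPW06a,NPW06b}. Needlet thresholding was analysed for densities in \cite{BKMP09} and for regression in \cite{DGM12,Mon11}. Durastanti and Shevchenko \cite{DS26} applied it to the model
\begin{equation}\label{eq:model}
Y_i=g(X_i)+\sigma(X_i)\varepsilon_i,\qquad i=1,\dots,N,
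\end{equation}
with design points on $\Sd$. They estimate $V=\sigma^2$ by writing $V=h-g^2$, where $h(x)=\E[Y^2\mid X=x]$. Their main theorem \cite[Theorem 4.2]{DS26} says that the $L^p$-risk decays at the slower of the two rates attached to the Besov classes of $g$ and $h$. It is accompanied by a lower bound.

Their proof follows \cite{BKMP09,DJKP96}. It needs a deviation bound, moment bounds and a maximal inequality for the empirical coefficients. The error is split into a truncation bias and four sums, according to whether the true and the empirical coefficients are large or small. These terms are estimated for the regular regime, for the sparse regime and for the supremum norm in turn. The method costs a factor $(\log N)^{p-1}$, which also enters the proof in \cite{DS26} and is not removed there. Remark 12 of \cite{BKMP09} notes that better logarithms would take a more intricate proof. Other known routes have their own preliminaries. The theory of \cite{KP00} uses unconditionality, the Temlyakov property and weak Besov spaces. The optimal recovery method of \cite{Don95,DJKP95,DJKP97} evaluates a modulus of continuity between sequence spaces and transfers it to $L^p$. The variational approach of \cite{dALM} uses an interpolation inequality.

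Here all of this is replaced by a single pointwise inequality. For $f=g$ or $f=h$, the thresholding estimator satisfies
\begin{equation}\label{eq:idea}
|\widehat f(x)-f(x)|\lesssim \sum_{j,k}\min(\tau_N,|f_{j,k}|)\,|\psi_{j,k}(x)|+D,
\qquad \tau_N=\sqrt{\frac{\log N}{N}}.
\end{equation}
The sum is not random, and it already contains the truncation bias. The random variable $D$ does not depend on $x$, and one exponential moment shows that it is negligible. The sum can be much larger than $\tau_NB^{Ld/2}$ only where the needlet tail of $f$ beyond level $L$ is at least that large. Markov's inequality therefore bounds its $L^p$-norm by a geometric series, from which all regimes are read off. Besides the reconstruction formula, only three size bounds for needlets are used. We need no four-term decomposition, no Besov embedding or product theorem, no bias expansion for the estimator of $g^2$, and no independence between subsamples.

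The ingredients have a history. Treating thresholding deterministically once the noise is below the threshold is the idea of \cite{Don95,DJKP95}, and scalar inequalities like Lemma~\ref{lem:scalar} appear in \cite{DJ96}. Lepski, Mammen and Spokoiny \cite{LMS97} obtained global Besov rates for a kernel estimator by integrating a local oracle inequality. Theirs is the closest precedent for our level-set computation, which is also a relative of the proof of the Marcinkiewicz interpolation theorem. The simplification comes from joining the two ideas: for the sum in \eqref{eq:idea}, the local oracle inequality takes one line.

The statements of \cite{DS26} need some corrections. Two formulas in the definition of the rate are misprinted. A logarithm is missing at the boundary between the regimes when the fine Besov index is large. The lower bound has a logarithm too many in the regular regime, and it requires a condition on the noise. Remarks~\ref{rem:upper} and~\ref{rem:lower} give the details and show that these changes cannot be avoided.

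\subsubsection*{Plan of the paper}
Section~\ref{sec:back} recalls needlets and Besov spaces. Section~\ref{sec:framework} describes the estimator and states three lemmas. Section~\ref{sec:rates} states the theorems, numbered as their counterparts in \cite{DS26}. Section~\ref{sec:proofupper} contains the whole proof of the main theorem, and Section~\ref{sec:prooflower} treats optimality.

\section{Background and preliminary results}\label{sec:back}

\subsubsection*{Notation}
The sphere $\Sd$ carries its uniform probability measure, and $\|\cdot\|_p$ is the corresponding norm. We write $a\lesssim b$ for $a\le Cb$, and $a\simeq b$ if also $b\lesssim a$. Constants may depend on the fixed parameters of the model, the loss, the function classes and the estimator. They never depend on the sample size, on a resolution level, or on the particular functions $f,g,h$.

\subsection{Needlet frames on the sphere}
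Fix $B>1$ and a needlet frame $\{\psi_{j,k}:j\ge0,\ 1\le k\le K_j\}$. The needlets of level $j$ are spherical polynomials of degree at most $B^{j+1}$. We include the constant function $1$ at level $0$, so that functions with nonzero mean are represented. Every $f\in L^2(\Sd)$ then has the expansion $f=\sum_{j,k}f_{j,k}\psi_{j,k}$, where $f_{j,k}=\int f\psi_{j,k}$. The three size bounds that we use are
\begin{equation}\label{eq:needlets}
K_j\lesssim B^{jd},\qquad \|\psi_{j,k}\|_1\lesssim B^{-jd/2},\qquad \sup_x\sum_k|\psi_{j,k}(x)|\lesssim B^{jd/2};
\end{equation}
see \cite{MP11,NPW06a,NPW06b} and \cite[Section 2]{BKMP09}. They give $\|\psi_{j,k}\|_2^2\le\|\psi_{j,k}\|_1\|\psi_{j,k}\|_\infty\lesssim1$. By H\"older's inequality with weights $|\psi_{j,k}(x)|$, they also give
\begin{equation}\label{eq:level}
\Big\|\sum_k|z_k\psi_{j,k}|\Big\|_r\lesssim B^{jd(1/2-1/r)}\|z\|_{\ell^r},\qquad 1\le r\le\infty.
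\end{equation}

\subsection{Besov spaces on the sphere}
Throughout, $1\le r,q\le\infty$ and $s>d/r$. The ball $B^s_{r,q}(R)$ consists of the functions with
\[
\|f\|_{B^s_{r,q}}:=\|f\|_r+\|(b_j)_{j\ge0}\|_{\ell^q}\le R,\qquad b_j=B^{j(s+d/2-d/r)}\|(f_{j,k})_k\|_{\ell^r}.
\]
For such $f$, consider the tails
\[
T_L=\sum_{j\ge L}\sum_k|f_{j,k}\psi_{j,k}|,\qquad L\ge0,
\]
and put $w_L=\sum_{i\ge0}B^{-is}b_{L+i}$. The triangle inequality in $\ell^q$ gives $\|w\|_{\ell^q}\lesssim1$. Summing \eqref{eq:level} over $j\ge L$, with exponents $r$ and $\infty$, gives
\begin{equation}\label{eq:tails}
\|T_L\|_r\lesssim w_LB^{-Ls},\qquad \|T_L\|_\infty\lesssim B^{-L(s-d/r)}.
\end{equation}
In particular, the needlet series of $f$ converges absolutely and uniformly.

\subsubsection*{Polynomial approximation}
The next two facts are not needed for the main theorem. Let $E_n(f)_r$ be the $L^r$-distance from $f$ to the polynomials of degree at most $n$, and let $\Delta$ be the Laplace--Beltrami operator. Then
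\begin{equation}\label{eq:approx}
\|f\|_{B^s_{r,q}}\simeq\|f\|_r+\big\|(B^{is}E_{B^i}(f)_r)_{i\ge0}\big\|_{\ell^q},
\qquad E_n(f)_r\lesssim n^{-2\ell}\|\Delta^\ell f\|_r.
\end{equation}
For the first, see \cite{NPW06b} and \cite[Section 3]{BKMP09}. The second is Jackson's inequality, valid for smooth $f$, $n\ge1$ and any fixed integer $\ell\ge1$; see \cite{DX13}.

\subsubsection*{Rate exponents}
Fix the loss index $1\le p\le\infty$. To a triple $(s,r,q)$ we attach
\begin{equation}\label{eq:exponents}
\Rreg=\frac{s}{2s+d},\qquad \Rsp=\frac{s-d/r+d/p}{2(s-d/r)+d},\qquad \cR=\min(\Rreg,\Rsp),\qquad p_*=\frac{r(2s+d)}{d}.
\end{equation}
One has $\cR=\Rreg$ in the regular regime $p<p_*$, and $\cR=\Rsp$ in the sparse regime $p\ge p_*$. We also set
\[
\Phi_n(s,r,q)=\Big(\frac{n}{\log n}\Big)^{-\cR}(\log n)^{\nu},\qquad
\nu=\begin{cases}(1-r/q)/p&\text{if $p=p_*$ and $q>r$},\\ 0&\text{otherwise}.\end{cases}
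\]

\section{Statistical framework and estimation procedure}\label{sec:framework}

\subsection{The stochastic model}
In \eqref{eq:model}, the $X_i$ are independent and uniform on $\Sd$, and $N\ge4$ is even. The errors are i.i.d., independent of the design, centred and of variance one. They are sub-Gaussian, so that $\E\exp(\varepsilon_i^2/K_\varepsilon^2)\le2$ for some $K_\varepsilon$. The pair $(g,h)$, where $h=g^2+V$, belongs to the class
\[
\mathcal F=\big\{(g,h):\ g\in B^\alpha_{\rho,q'}(R_g),\ \ h\in B^\beta_{r_0,q''}(R_h),\ \ |g|\le G,\ \ v_0\le h-g^2\le S^2\big\}.
\]
Here $\alpha>d/\rho$, $\beta>d/r_0$, and $R_g,R_h,G,S,v_0>0$. These are the standing assumptions of \cite[Sections 3.1 and 4]{DS26}.

\subsection{Needlet-based estimation procedure}
We treat $g$ and $h$ together. Let $(Z,f)$ stand for $(Y,g)$ or $(Y^2,h)$, so that $\E[Z\mid X]=f(X)$. For a sample of size $n\ge2$, put $\tau_n=\sqrt{(\log n)/n}$, choose $J_n\ge1$ with $B^{dJ_n}\simeq n/\log n$, and define
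\begin{equation}\label{eq:fhat}
\widehat f_{j,k}=\frac1n\sum_{i=1}^nZ_i\psi_{j,k}(X_i),\qquad
\widehat f=\sum_{j<J_n}\sum_k\widehat f_{j,k}\,\ind\{|\widehat f_{j,k}|\ge\kappa\tau_n\}\,\psi_{j,k}.
\end{equation}
Compute $\widehat h$ from the whole sample with $\kappa=\kappa_h$, and compute $\widehat g^{(1)},\widehat g^{(2)}$ from its two halves with $\kappa=\kappa_g$. The estimator of \cite{DS26} is
\[
\widehat V=\widehat h-\widehat g^{(1)}\widehat g^{(2)}.
\]

The first lemma separates the error in one coefficient into a nonrandom part and a noise part. The other two bound these parts. Write $\xi_{j,k}=\widehat f_{j,k}-f_{j,k}$.

\begin{lemma}[One coefficient]\label{lem:scalar}
For real $\theta,\xi$ and $t>0$,
\[
\big|(\theta+\xi)\ind\{|\theta+\xi|\ge t\}-\theta\big|\le2\min(t,|\theta|)+3|\xi|\,\ind\{|\xi|>t/2\}.
\]
\end{lemma}

\begin{lemma}[The random constant]\label{lem:noise}
Let $W=\max_{j<J_n,\,k}|\xi_{j,k}|/\tau_n$ and $D=W\ind\{W>\kappa/2\}$. For every $m\ge1$ there is $\kappa_m$ such that $\E D^m\lesssim n^{-m/2}$ whenever $\kappa\ge\kappa_m$. The number $\kappa_m$ depends only on $m,G,S,K_\varepsilon$, the frame, and the constants in the choice of $J_n$.
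\end{lemma}

\begin{lemma}[The nonrandom function]\label{lem:envelope}
For $f\in B^s_{r,q}(R)$ and $0<t\le1$, the function
\[
U_t=\sum_{j\ge0}\sum_k\min(t,|f_{j,k}|)\,|\psi_{j,k}|
\]
satisfies $\|U_t\|_p\lesssim t^{2\cR}\log^\nu(e/t)$.
\end{lemma}

\section{Adaptive rates of convergence}\label{sec:rates}

\subsection{Upper bound for the two moment estimators}

\begin{theorem}\label{thm:f}
Let $1\le p\le\infty$, $1\le m<\infty$ and $\kappa\ge\kappa_m$. If $f\in\{g,h\}$ belongs to $B^s_{r,q}(R)$, then the estimator \eqref{eq:fhat} satisfies
\[
\E\|\widehat f-f\|_p^m\lesssim\Phi_n(s,r,q)^m.
\]
\end{theorem}

\subsection{Upper bound for the variance estimator}

\begin{theorem}[Main theorem]\label{thm:V}
Let $1\le p\le\infty$, $1\le m<\infty$ and $\kappa_g,\kappa_h\ge\kappa_{2m}$. Then
\[
\sup_{(g,h)\in\mathcal F}\E\|\widehat V-V\|_p^m\lesssim\max\big\{\Phi_N(\alpha,\rho,q'),\,\Phi_N(\beta,r_0,q'')\big\}^m.
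\]
\end{theorem}

The estimator is adaptive, since $\kappa_{2m}$ involves no Besov parameter. Let $\cR_g$ and $\cR_h$ be the exponents $\cR$ of the two classes. For $m=p<\infty$ the theorem gives
\begin{equation}\label{eq:DS}
\sup_{(g,h)\in\mathcal F}\E\|\widehat V-V\|_p^p\lesssim\Big(\frac N{\log N}\Big)^{-p\min(\cR_g,\cR_h)},
\end{equation}
unless a class attaining the minimum has $\nu>0$.

\begin{remark}[Comparison with the original statement]\label{rem:upper}
Inequality \eqref{eq:DS} is \cite[Theorem 4.2]{DS26} with two formulas corrected. Section 4.2 of that paper prints the transition point as $p_*/2$ and the sparse denominator as $2s-d(1/r-1/2)$. Our denominator is that of \cite[Theorem 4.1]{DS26}, and both of our formulas agree with \cite[Theorem 8]{BKMP09}. The printed ones cannot be kept. For $d=\alpha=\beta=\rho=r_0=2$ and $p=4$ they give the exponent $3/8$, whereas the minimax exponent is $1/3$. The factor $(\log N)^\nu$ is also absent from \cite{DS26}.

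These changes lose nothing. Consider \eqref{eq:DS} with any exponent $\cR'$ in place of $\min(\cR_g,\cR_h)$, such as one printed in \cite{DS26}. It follows from Theorem~\ref{thm:V} if $\cR'$ is below the minimum, or if it equals the minimum and no class attaining the minimum has $\nu>0$. In every other case Theorem~\ref{thm:minimax} shows that it fails, for all estimators, already with Gaussian errors.
\end{remark}

\subsection{Lower bounds for variance estimation}
Put $\bar p=p$ for $p<\infty$ and $\bar p=1$ for $p=\infty$. The minimax risk is
\[
\mathcal L_{N,p}=\inf_{\widetilde V}\sup_{(g,h)\in\mathcal F}\E\|\widetilde V-V\|_p^{\bar p}.
\]
To exclude degenerate classes, assume that $v_0<S^2$ and that the constant function $v_0$ has $B^\beta_{r_0,q''}$-norm less than $R_h$. Assume also that the Kullback--Leibler divergence satisfies
\begin{equation}\label{eq:KL}
\KL\big(\operatorname{law}(a+(1+b)\varepsilon)\,\big\|\,\operatorname{law}(\varepsilon)\big)\lesssim a^2+b^2
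\quad\text{for $(a,b)$ near $(0,0)$},
\end{equation}
as it does for Gaussian errors. Define
\[
\Psi_N(s,r,q)=\begin{cases}N^{-\Rreg}&\text{if }p<p_*,\\ \Phi_N(s,r,q)&\text{if }p\ge p_*.\end{cases}
\]

\begin{theorem}[Minimax rate]\label{thm:minimax}
Under these assumptions, for $1\le p\le\infty$ and all large $N$,
\[
\mathcal L_{N,p}\simeq\max\big\{\Psi_N(\alpha,\rho,q'),\,\Psi_N(\beta,r_0,q'')\big\}^{\bar p}.
\]
\end{theorem}

Thus $\widehat V$ is always minimax up to a logarithmic factor. It attains the minimax rate exactly when the maximum in Theorem~\ref{thm:V} comes from a class with $p\ge p_*$. A boundary logarithm of this kind is known in Gaussian sequence models \cite{DJKP97}.

\begin{remark}[Comparison with the original lower bound]\label{rem:lower}
Theorem 4.3 of \cite{DS26} has $N/\log N$ in place of $N$ in the regular regime too. The upper half of Theorem~\ref{thm:minimax} rules this out.

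The proof in \cite{DS26} also rests on a quadratic bound for the divergence, which is inferred there from finite Fisher information for scale. That inference fails for compactly supported densities, and the proof moves the mean as well as the scale. We therefore assume \eqref{eq:KL} directly. Some such condition is necessary. Suppose that $\varepsilon=\pm1$ and that $g,h$ are H\"older of order $s<1$. Divide the sphere into cells of diameter $\simeq\delta$ and measure $\simeq\delta^d$, where $\delta^d=C(\log N)/N$ and $C$ is large. With high probability every cell contains errors of both signs. Half the range of the responses in a cell then gives $\sigma$ to within $O(\delta^s)$, which is smaller than $N^{-s/(2s+d)}$ by a power of $N$.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{The upper bounds}\label{sec:proofupper}

\begin{proof}[Proof of Lemma~\ref{lem:scalar}]
If $|\theta+\xi|\ge t$, the error is $|\xi|$. Otherwise it is $|\theta|\le t+|\xi|$. When $|\xi|>t/2$, both are at most $3|\xi|$. When $|\xi|\le t/2$, we have $|\xi|\le t/2\le|\theta|$ in the first case and $|\theta|\le2t$ in the second.
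\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Since $|Z|\lesssim1+\varepsilon^2$, there is $c_0>0$ with $\E[Z^2e^{c_0|Z|}\mid X]\lesssim1$. If $|\lambda|\,\|\psi_{j,k}\|_\infty\le c_0$, the inequality $e^u\le1+u+u^2e^{|u|}$ and the bound $\|\psi_{j,k}\|_2\lesssim1$ give
\[
\E e^{\lambda Z\psi_{j,k}(X)}\le1+\lambda f_{j,k}+C\lambda^2\le e^{\lambda f_{j,k}+C\lambda^2}.
\]
By independence and \eqref{eq:needlets}, there is therefore $c_1>0$ such that
\begin{equation}\label{eq:mgf}
\E e^{\lambda n\xi_{j,k}}\le e^{Cn\lambda^2}\qquad\text{for }|\lambda|\le c_1B^{-jd/2}.
\end{equation}
For $j<J_n$ we may take $\lambda=\pm c\tau_n$ with a small $c>0$. Sum over both signs and the $O(n)$ indices $(j,k)$. Since $n\tau_n^2=\log n$, this gives $\E n^{cW}\le n^A$ for a constant $A$. As $W^m\lesssim2^{cW/2}\le n^{cW/2}$, we conclude that
\[
\E D^m\lesssim\E\big[n^{cW/2}\,n^{c(W-\kappa/2)/2}\big]\le n^{A-c\kappa/4}.
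\]
Take $\kappa_m=(4A+2m)/c$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:envelope}]
Put $a_L=tB^{Ld/2}$. Bound the minimum by $t$ for $j<L$ and by $|f_{j,k}|$ for $j\ge L$. By \eqref{eq:needlets},
\begin{equation}\label{eq:oracle}
U_t\le Ca_L+T_L\qquad\text{for every }L\ge0.
\end{equation}
Let $L_0\le L_1$ be the first levels at which $a_L\ge B^{-Ls}$ and $a_L\ge B^{-L(s-d/r)}$, respectively. At these levels the two sides are comparable, so $L_1\lesssim\log(e/t)$ and
\begin{equation}\label{eq:corners}
a_{L_0}\simeq B^{-L_0s}\simeq t^{2\Rreg},\qquad a_{L_1}B^{-L_1d/p}\simeq B^{-L_1(s-d/r+d/p)}\simeq t^{2\Rsp}.
\end{equation}
By \eqref{eq:oracle} and \eqref{eq:tails}, $\|U_t\|_\infty\lesssim a_{L_1}$. This settles $p=\infty$. It also settles $r=\infty$, where $L_0=L_1$.

Now let $p,r<\infty$. Dividing $U_t$ by a constant, we obtain a function $u$ with $u\le a_{L_1}$ and $u\le\max(a_L,T_L)$ for all $L$. On the set $\{a_L<u\le a_{L+1}\}$ we must have $T_L>a_L$. Markov's inequality and \eqref{eq:tails} give
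\begin{equation}\label{eq:series}
\|u\|_p^p\le a_{L_0}^p+\sum_{L_0\le L<L_1}a_{L+1}^p\frac{\|T_L\|_r^r}{a_L^r}
\lesssim a_{L_0}^p+\sum_{L_0\le L<L_1}w_L^r\,\Gamma_L,\qquad \Gamma_L=a_L^{p-r}B^{-Lsr}.
\end{equation}
The sequence $\Gamma_L$ is geometric with ratio $B^{d(p-p_*)/2}$. By \eqref{eq:corners}, its end terms are
\[
\Gamma_{L_0}\simeq a_{L_0}^p\simeq t^{2p\Rreg},\qquad \Gamma_{L_1}\simeq a_{L_1}^pB^{-L_1d}\simeq t^{2p\Rsp}.
\]
If $p\ne p_*$, then, as $w$ is bounded, \eqref{eq:series} is at most a constant times the larger end term, which is of order $t^{2p\cR}$. If $p=p_*$, all the $\Gamma_L$ are equal, and $\|w\|_{\ell^q}\lesssim1$ gives $\sum_{L<L_1}w_L^r\lesssim(1+L_1)^{(1-r/q)_+}\lesssim\log^{p\nu}(e/t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:f}]
For $j<J_n$, Lemma~\ref{lem:scalar} bounds the error in the coefficient of $\psi_{j,k}$ by $2\min(\kappa\tau_n,|f_{j,k}|)+3\tau_nD$. For $j\ge J_n$, the error is $|f_{j,k}|\le\|f\|_\infty\|\psi_{j,k}\|_1\lesssim\tau_n$, so it is $\lesssim\min(\tau_n,|f_{j,k}|)$. Multiply by $|\psi_{j,k}|$ and sum. Since $\tau_n\sum_{j<J_n}\sum_k|\psi_{j,k}|\lesssim\tau_nB^{J_nd/2}\lesssim1$, we get
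\[
|\widehat f-f|\lesssim U_{\tau_n}+D,
\]
which is \eqref{eq:idea}. Lemmas~\ref{lem:noise} and~\ref{lem:envelope} now give $\E\|\widehat f-f\|_p^m\lesssim\Phi_n^m+n^{-m/2}$. The first term dominates, because $\cR<1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:V}]
We have
\[
\|\widehat V-V\|_p\le\|\widehat h-h\|_p+G\|\widehat g^{(1)}-g\|_p+\|\widehat g^{(1)}\|_\infty\|\widehat g^{(2)}-g\|_p.
\]
Theorem~\ref{thm:f} for the supremum norm gives $\E\|\widehat g^{(1)}\|_\infty^{2m}\lesssim1$. Take $m$-th moments, apply the Cauchy--Schwarz inequality to the last term, and use Theorem~\ref{thm:f} for each of the three errors. Since $\Phi_{N/2}\simeq\Phi_N$, the theorem follows.
\end{proof}

\begin{remark}[Two variants]
Independence of the two halves was not used, so the same bound holds for $\widehat h-\widehat g^{\,2}$ computed without sample splitting.

Section 3.2 of \cite{DS26} assumes $V\in B^\beta_{\mu,q''}(R_V)$, with $\beta>d/\mu$, instead of a condition on $h$. Theorem~\ref{thm:V} then holds with $\mu$ in place of $r_0$. Indeed, the function $U_t$ of $h$ is at most the sum of those of $V$ and $g^2$, so it suffices that $g^2$ lie in a fixed ball of $B^\alpha_{\rho,q'}$. Let $g_L$ be the sum of the levels $j<L$ of $g$. Then $g_L^2$ has degree at most $2B^L$ and $|g^2-g_L^2|\le2T_0T_L$, so this follows from \eqref{eq:tails} and \eqref{eq:approx}.
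\end{remark}

\subsection{The minimax rate}\label{sec:prooflower}
We keep the notation $a_L,L_0,L_1,\Gamma_L$, which depends on $t$. The lower bound applies Fano's inequality on disjoint blocks and adds the losses, as in Assouad's method; see \cite[Chapter 2]{Tsy09} for both tools. We use Fano's inequality in the following form. For probability measures $P_0,\dots,P_M$, $M\ge2$, and any test $\widehat k$ with values in $\{1,\dots,M\}$,
\begin{equation}\label{eq:fano}
\frac1M\sum_{k=1}^MP_k(\widehat k\ne k)\ge1-\frac{\max_k\KL(P_k\|P_0)+\log2}{\log M}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}, lower bound]
Choose constants $g_0>0$ and $h_0$ that satisfy all constraints of $\mathcal F$ strictly, and put $V_0=h_0-g_0^2$. For $(s,r,q)=(\alpha,\rho,q')$ we use pairs $(g_0+F,h_0)$. For $(s,r,q)=(\beta,r_0,q'')$ we use pairs $(g_0,h_0+F)$. In both cases, for uniformly small $F\ge0$,
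\begin{equation}\label{eq:perturb}
|V-V_0|\simeq F,\qquad |g-g_0|+|\sigma-\sqrt{V_0}|\lesssim F.
\end{equation}
It suffices to prove $\mathcal L_{N,p}\gtrsim\Psi_N(s,r,q)^{\bar p}$ in each case.

\medskip\noindent\textit{The construction.}
Suppose that $t>0$, an integer $M\ge4$, a finite set $\mathcal J$ of levels and integers $Q_j\ge1$ satisfy
\begin{equation}\label{eq:design}
Nt^2\lesssim\log M,\qquad M\sum_{j\in\mathcal J}Q_jB^{-jd}\le c_d,\qquad \|(y_j)_{j\in\mathcal J}\|_{\ell^q}\lesssim1,
\end{equation}
where $y_j=a_jB^{js}(Q_jB^{-jd})^{1/r}$ and $c_d>0$ is small. A cap of level $j$ is a set $\{x\in\Sd:|x-z|<B^{-j}\}$ with $z\in\Sd$. We can find $MQ_j$ caps of each level $j\in\mathcal J$, all disjoint. To do so, place them in order of decreasing radius, with each centre outside the doubles of the earlier caps. These doubles have total measure less than one.

Group the caps of level $j$ into $Q_j$ blocks of $M$ caps. Select one cap in each block, uniformly and independently. Fix a smooth $\phi:\mathbb R^{d+1}\to[0,1]$, supported in the open unit ball and equal to $1$ on the ball of radius $1/2$. Let $F$ be the sum of the bumps $\eta a_j\phi(B^j(x-z))$ over the selected caps, where $\eta>0$ is a small constant.

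The part $F_j$ of level $j$ satisfies $\|F_j\|_r\lesssim\eta y_jB^{-js}$ and $\|\Delta^\ell F_j\|_r\lesssim\eta y_jB^{j(2\ell-s)}$. Jackson's inequality with $\ell\ge s$ gives
\[
B^{is}E_{B^i}(F_j)_r\lesssim\eta y_jB^{-s|i-j|}.
\]
By \eqref{eq:approx} and Young's convolution inequality, $\|F\|_{B^s_{r,q}}\lesssim\eta$. Also $\|F\|_\infty\lesssim\eta$, since $a_j\le y_j$. For small $\eta$, all our pairs therefore belong to $\mathcal F$.

\medskip\noindent\textit{The loss in one block.}
Fix a block of level $j$, and condition on the selections in all other blocks. Let $P_k$ be the law of the sample when the $k$-th cap is selected, and $P_0$ the law when this block carries no bump. By \eqref{eq:KL} and \eqref{eq:perturb},
\[
\KL(P_k\|P_0)\le CN\eta^2a_j^2B^{-jd}=C\eta^2Nt^2\le\tfrac14\log M
\]
for small $\eta$. By \eqref{eq:fano}, every test errs with probability at least $1/4$. Let $\mathcal A$ be the union of the caps of the block. By \eqref{eq:perturb}, the $M$ candidate variances are at mutual distance $\gtrsim a_jB^{-jd/p}$ in $L^p(\mathcal A)$. Given an estimator $\widetilde V$, take the test that picks the candidate nearest to it. We find that $\|\widetilde V-V\|_{L^p(\mathcal A)}\gtrsim a_jB^{-jd/p}$ with probability at least $1/4$. Average over the other selections. As the blocks are disjoint,
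\begin{equation}\label{eq:lower}
\mathcal L_{N,p}\gtrsim\sum_{j\in\mathcal J}a_j^pQ_jB^{-jd}\quad(p<\infty),\qquad \mathcal L_{N,\infty}\gtrsim\max_{j\in\mathcal J}a_j.
\end{equation}

\medskip\noindent\textit{Choice of parameters.}
If $p<p_*$, take $t=N^{-1/2}$, $\mathcal J=\{L_0\}$, $M=4$ and $Q_{L_0}=\lfloor c_dB^{L_0d}/4\rfloor$. If $p\ge p_*$ and $\nu=0$, take $t=\tau_N$, $\mathcal J=\{L_1\}$, $M=\lfloor c_dB^{L_1d}\rfloor$ and $Q_{L_1}=1$. In both cases \eqref{eq:corners} shows that \eqref{eq:design} holds for large $N$ and that \eqref{eq:lower} is the required bound.

If $\nu>0$, then $r<\infty$. Take $t=\tau_N$, so that $L_1-L_0\simeq\log N$, and let $\mathcal J$ be the set of integers in the middle third of $[L_0,L_1]$. Put $\pi_j=(B^{-js}/a_j)^r$. Both $\pi_j$ and $B^{jd}\pi_j$ decrease geometrically, with $\pi_{L_0}\simeq1$ and $B^{L_1d}\pi_{L_1}\simeq1$. Hence there is $\gamma>0$ such that $\pi_j\le N^{-2\gamma}$ and $B^{jd}\pi_j\ge N^\gamma$ on $\mathcal J$ for large $N$. Choose
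\[
M=\lceil N^\gamma\rceil,\qquad Q_j=\big\lceil(\log N)^{-r/q}B^{jd}\pi_j\big\rceil.
\]
Then $y_j\simeq(\log N)^{-1/q}$ and $M\sum_jQ_jB^{-jd}\lesssim N^{-\gamma}\log N$, so \eqref{eq:design} holds. Since $a_j^p\pi_j=\Gamma_j\simeq\tau_N^{2p\cR}$, inequality \eqref{eq:lower} gives $\mathcal L_{N,p}\gtrsim\tau_N^{2p\cR}(\log N)^{1-r/q}=\Psi_N^p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}, upper bound]
It is enough to estimate each $f\in\{g,h\}$ at its rate $\Psi_N$. We can then truncate the estimator $\widetilde g$ to $[-G,G]$ and use $\widetilde h-\widetilde g^{\,2}$. For $p\ge p_*$, Theorem~\ref{thm:f} does this.

For $p<p_*$ we use thresholds that increase with the level, an idea of \cite{DJ96}. Put $t=N^{-1/2}$ and $t_j=tB^{\delta(j-L_0)_+}$, with $\delta>0$ small. Define $\widetilde f$ by keeping the levels with $B^{jd}\le N$ and thresholding level $j$ at $t_j$. As in the proof of Theorem~\ref{thm:f},
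\[
|\widetilde f-f|\lesssim U+\sum_{B^{jd}\le N}\sum_k|\xi_{j,k}|\,\ind\{|\xi_{j,k}|>t_j/2\}\,|\psi_{j,k}|,\qquad U=\sum_{j,k}\min(t_j,|f_{j,k}|)\,|\psi_{j,k}|.
\]
By \eqref{eq:mgf} with $\lambda=\pm c_1t$, we have $\E e^{c_1|\xi_{j,k}|/t}\lesssim1$. At each $x$, Minkowski's inequality thus bounds the $L^p(\mathbb P)$-norm of the random sum by $C\sum_ja_je^{-ct_j/t}\lesssim a_{L_0}$.

The function $U$ satisfies \eqref{eq:oracle} with $t_LB^{Ld/2}$ in place of $a_L$. If $r=\infty$, the choice $L=L_0$ gives $U\lesssim a_{L_0}$. If $r<\infty$, repeat \eqref{eq:series} with this replacement, summing over all $L\ge L_0$. The ratio of the series is now $B^{d(p-p_*)/2+\delta(p-r)}$, which is less than one for small $\delta$. In both cases $\|U\|_p\lesssim a_{L_0}$. Hence $\E\|\widetilde f-f\|_p^p\lesssim a_{L_0}^p\simeq N^{-p\Rreg}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BKMP09}
Baldi, P., Kerkyacharian, G., Marinucci, D., and Picard, D. (2009). Adaptive density estimation for directional data using needlets. \emph{Ann. Statist.} 37: 3362--3395. Numbering as in arXiv:0807.5059.

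\bibitem{CW08}
Cai, T. T. and Wang, L. (2008). Adaptive variance function estimation in heteroscedastic nonparametric regression. \emph{Ann. Statist.} 36: 2025--2054.

\bibitem{DX13}
Dai, F. and Xu, Y. (2013). \emph{Approximation Theory and Harmonic Analysis on Spheres and Balls}. Springer.

\bibitem{dALM}
del \'Alamo, M., Li, H., and Munk, A. (2018). Frame-constrained total variation regularization for white noise regression. arXiv:1807.02038.

\bibitem{DJ96}
Delyon, B. and Juditsky, A. (1996). On minimax wavelet estimators. \emph{Appl. Comput. Harmon. Anal.} 3: 215--228.

\bibitem{Don95}
Donoho, D. L. (1995). De-noising by soft-thresholding. \emph{IEEE Trans. Inform. Theory} 41: 613--627.

\bibitem{DJKP95}
Donoho, D. L., Johnstone, I. M., Kerkyacharian, G., and Picard, D. (1995). Wavelet shrinkage: asymptopia? \emph{J. Roy. Statist. Soc. Ser. B} 57: 301--369.

\bibitem{DJKP96}
Donoho, D. L., Johnstone, I. M., Kerkyacharian, G., and Picard, D. (1996). Density estimation by wavelet thresholding. \emph{Ann. Statist.} 24: 508--539.

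\bibitem{DJKP97}
Donoho, D. L., Johnstone, I. M., Kerkyacharian, G., and Picard, D. (1997). Universal near minimaxity of wavelet shrinkage. In \emph{Festschrift for Lucien Le Cam}, 183--218. Springer.

\bibitem{DGM12}
Durastanti, C., Geller, D., and Marinucci, D. (2012). Adaptive nonparametric regression on spin fiber bundles. \emph{J. Multivariate Anal.} 104: 16--38.

\bibitem{DS26}
Durastanti, C. and Shevchenko, R. (2026). Adaptive thresholding for wavelet-based nonparametric heteroskedastic variance estimation on the sphere. arXiv:2601.03920, version dated July 2026.

\bibitem{HC89}
Hall, P. and Carroll, R. J. (1989). Variance function estimation in regression: the effect of estimating the mean. \emph{J. Roy. Statist. Soc. Ser. B} 51: 3--14.

\bibitem{KP00}
Kerkyacharian, G. and Picard, D. (2000). Thresholding algorithms, maxisets and well-concentrated bases. \emph{Test} 9: 283--344.

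\bibitem{LMS97}
Lepski, O. V., Mammen, E., and Spokoiny, V. G. (1997). Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. \emph{Ann. Statist.} 25: 929--947.

\bibitem{MP11}
Marinucci, D. and Peccati, G. (2011). \emph{Random Fields on the Sphere}. Cambridge University Press.

\bibitem{Mon11}
Monnier, J.-B. (2011). Nonparametric regression on the hyper-sphere with uniform design. \emph{Test} 20: 412--446.

\bibitem{NPW06b}
Narcowich, F. J., Petrushev, P., and Ward, J. D. (2006). Decomposition of Besov and Triebel--Lizorkin spaces on the sphere. \emph{J. Funct. Anal.} 238: 530--564.

\bibitem{NPW06a}
Narcowich, F. J., Petrushev, P., and Ward, J. D. (2006). Localized tight frames on spheres. \emph{SIAM J. Math. Anal.} 38: 574--594.

\bibitem{Tsy09}
Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

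\bibitem{WBCL08}
Wang, L., Brown, L. D., Cai, T. T., and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. \emph{Ann. Statist.} 36: 646--664.

\end{thebibliography}

\end{document}
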